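# On the Convergence of the Multiobjective Pijavskiĭ-Shubert Method to the Weak Pareto Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Lovison and Hartikainen for the multiobjective Pijavskiĭ-Shubert method. For every Lipschitz map on a cube, with known Lipschitz constants, the active cells converge in Hausdorff distance to the set of points that cannot be improved in all objectives at once. This is the weak Pareto set, and it is the notion of optimality that the original proof uses. For the ordinary Pareto set the theorem is false in general. With positive Lipschitz constants, it holds exactly when that set is dense in the weak one.

**Keywords:** Lipschitz optimization · Multiobjective branch and bound · Weak Pareto optimality · Hausdorff convergence

## 1 Introduction

Lipschitz methods, beginning with those of Pijavskiĭ and Shubert [7,9], use finitely many function values to exclude whole regions from a global search. Lovison and Hartikainen [6] introduced a version for several objectives, called mPS. Their main result [6, Theorem 1] states that for every Lipschitz map the region not yet excluded converges to the Pareto set in Hausdorff distance.

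Dominance is not formally defined in [6], and the theorem has two readings:

1. A vector dominates another if it is better in every component. The proofs of both propositions in [6] use this relation, whose optima form the *weak* Pareto set.
2. A vector dominates another if it is no worse in any component and better in at least one. This gives the *ordinary* Pareto set.

We prove the theorem in the first reading with no added hypothesis. In the second reading it is false, and we determine exactly when its conclusion holds.

Related methods have been analyzed along two lines. The first certifies approximate optimality after finitely many steps, as in the work of Scholz [8] and of Evtushenko and Posypkin [4]. The second studies limits. Dellnitz, Schütze and Hestermeyer [2] treat subdivision schemes based on first order conditions, and Eichfelder and Stein [3] treat enclosures in the objective space. Wu and Yang [10], building on the branch and bound method of [5], obtain Hausdorff convergence results from estimates on lower and upper bound sets. These works concern other algorithms, and the only earlier proof for mPS that we know is the original one.

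To eliminate a dominated point $x$, that proof chooses an *optimal* point $p$ dominating $x$, uses the survival of optimal points to keep a cell around $p$, and estimates the gap between the corners of two equally sized cells shrinking to $x$ and $p$. The existence of $p$ and the passage from pointwise elimination to Hausdorff convergence are left to the reader.

Our proof rests on one equivalence: *a point is eventually eliminated if and only if some evaluated point is better in every objective.* The evaluated point stays fixed, so no dominating optimum has to be constructed and no estimate between two cells is needed.

Some ingredients are not new. The "only if" half is the usual justification of a discarding test, as in [6, Proposition 1]. Representing a discarded region by the sample that eliminated it is a familiar idea from covering methods [4]. Passing to the intersection of nested coverings is standard for subdivision algorithms [1,2]. No result of these papers is assumed below.

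## 2 The mPS Algorithm

Let $D=[0,1]^n$ with the Euclidean norm. We maximize $f:D\to\mathbb R^m$, where
$$|f_j(x)-f_j(y)|\le L_j\|x-y\|\qquad (x,y\in D,\ j=1,\dots,m),$$
and we put $L=(L_1,\dots,L_m)$. For vectors, $u\le v$ and $u<v$ mean that the inequality holds in **every** component.

**Algorithm 1 (mPS, [6]).** Start from $S_0=\{D\}$. At step $k=1,2,\dots$:

1. Halve each cell of $S_{k-1}$ in all directions. The resulting closed cubes are the *cells of step $k$*. Their diameter is $\delta_k=2^{-k}\sqrt n$.
2. Evaluate $f$ at their corners. Let $E_k$ be the set of all points evaluated so far.
3. Discard a cell $C$ of step $k$ if there is $e\in E_k$ such that
$$f(q)+\delta_kL<f(e)\quad\text{for every corner } q \text{ of } C. \tag{1}$$
4. Let $S_k$ be the family of the remaining cells.

Condition (1) is the test as spelled out in the proof of [6, Proposition 1]. The other readings allowed by the pseudocode of [6] are covered in Section 3.3.

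## 3 Global Convergence

### 3.1 Optimality and Localization

We use the following notation and terminology.

– The *active region* $A_k$ is the union of the cells in $S_k$. These compact sets decrease with $k$. We write
$$A=\bigcap_k A_k,\qquad E=\bigcup_k E_k .$$

– The *weak Pareto set* is
$$\theta_w=\{x\in D : \text{there is no } y\in D \text{ with } f(x)<f(y)\}.$$
It is nonempty, since it contains the maximizers of $f_1$.

– The *Hausdorff distance* between nonempty sets $X,Y\subseteq D$ is
$$d_{\mathcal H}(X,Y)=\max\Big\{\sup_{x\in X}d(x,Y),\ \sup_{y\in Y}d(y,X)\Big\}.$$
Following [6], the algorithm *strictly localizes* $X$ if $d_{\mathcal H}(A_k,X)\to0$.

### 3.2 Convergence to the Weak Pareto Set

**Proposition 1.** *A point $x\in D$ lies outside $A$ if and only if $f(x)<f(e)$ for some $e\in E$.*

*Proof.* If a cell of step $k$ contains $x$, each of its corners $q$ satisfies
$$f(x)\ \le\ f(q)+\delta_kL\ \le\ f(x)+2\delta_kL$$
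by the Lipschitz condition. If $x\notin A$, then $x$ lies in a discarded cell, and the left inequality with (1) gives $f(x)<f(e)$. Conversely, let $f(x)<f(e)$ with $e\in E$. For large $k$ we have $e\in E_k$ and $f(x)+2\delta_kL<f(e)$. By the right inequality, every cell of step $k$ containing $x$ is then discarded, so $x\notin A_k$. □

**Theorem 1.** *Let $f:D\to\mathbb R^m$ be Lipschitz continuous with constants $L_1,\dots,L_m$. Then Algorithm 1 strictly localizes $\theta_w$.*

*Proof.* Proposition 1 gives $\theta_w\subseteq A$. For the reverse inclusion let $x\notin\theta_w$, say $f(x)<f(y)$.

– If $y\notin A$, Proposition 1 gives $e\in E$ with $f(x)<f(y)<f(e)$.

– If $y\in A$, then $y$ is within $\delta_k$ of an evaluated corner for every $k$, so continuity gives $e\in E$ with $f(x)<f(e)$.

In both cases $x\notin A$ by Proposition 1. Hence $A=\theta_w$.

For $\varepsilon>0$, the compact sets $\{x\in A_k : d(x,A)\ge\varepsilon\}$ decrease and have empty intersection, so they are empty for all large $k$. Since $A\subseteq A_k$, we have $d_{\mathcal H}(A_k,A)\le\varepsilon$ for these $k$. □

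This completes the proof of [6, Theorem 1] in the first reading. The remaining results concern the second.

### 3.3 The Ordinary Pareto Set

Write $u\prec v$ if $u\le v$ and $u\ne v$. The ordinary Pareto set is
$$\theta_p=\{x\in D : \text{there is no } y\in D \text{ with } f(x)\prec f(y)\}\subseteq\theta_w .$$
It is nonempty, since it contains the maximizers of $f_1+\dots+f_m$.

Line 14 of the pseudocode in [6] admits four versions of the test. The relation in (1) may be $<$ or $\prec$, and the point $e$ may be common to all corners or depend on the corner.

**Corollary 1.** *Let $f$ be as in Theorem 1, with all $L_j>0$. With each of the four tests, the algorithm strictly localizes $\theta_w$. It strictly localizes $\theta_p$ if and only if $\theta_p$ is dense in $\theta_w$.*

*Proof.* The proof of Theorem 1 uses the test only through Proposition 1. All four tests discard any cell satisfying (1), so the "if" part of that proposition is unchanged. For the "only if" part, let $x$ lie in a cell discarded at step $k$, and let $q$ be a nearest corner of that cell. Then $\|x-q\|\le\delta_k/2$, so for some $e\in E_k$
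$$f(x)\le f(q)+\tfrac12\delta_kL<f(q)+\delta_kL\le f(e).$$
Thus $d_{\mathcal H}(A_k,\theta_w)\to0$. By the triangle inequality, $d_{\mathcal H}(A_k,\theta_p)\to d_{\mathcal H}(\theta_w,\theta_p)$, and this limit vanishes exactly when $\theta_p$ is dense in $\theta_w$. □

*Remark.* If some $L_j=0$, then $f_j$ is constant. The tests using $<$ then discard nothing and $\theta_w=D$, so the corollary holds for them as stated. For the tests using $\prec$, deleting the objectives with $L_j=0$ changes neither the run nor $\theta_p$, and the corollary applies to the remaining objectives. If none remain, $A_k=D=\theta_p$.

## 4 A Counterexample for the Ordinary Pareto Set

The density condition can fail even for linear objectives. Take
$$D=[0,1]^2,\qquad f(x_1,x_2)=(x_1,x_2),\qquad L=(1,1).$$
Then $\theta_p=\{(1,1)\}$, while $\theta_w$ is the union of the top and right edges of the square.

The point $(1,0)$ is a corner of every cell containing it. At step $k$, the bound at this corner has first component $1+\delta_k$, which exceeds every value of $f_1$. None of the four tests discards such a cell. Hence $(1,0)\in A_k$, and
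$$d_{\mathcal H}(A_k,\theta_p)\ge1\quad\text{for all }k.$$

The step of [6] that fails for $\theta_p$ is the assertion $\min_j\big(f_j(p)-f_j(x)\big)>0$ in the proof of Proposition 2 there. For $x=(1,0)$ and $p=(1,1)$ this minimum is zero.

## 5 Conclusions and Perspectives

The points that survive Algorithm 1 are exactly those that no sample improves in every objective. Transitivity and continuity identify them with the weak Pareto set, and compactness gives Hausdorff convergence. With positive Lipschitz constants, the ordinary Pareto set is strictly localized precisely when it is dense in the weak one.

Like the original argument, ours gives no rate of convergence in the decision space. A natural next step is to derive rates for classes of problems in which the possible improvement at a point controls its distance from $\theta_w$.
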